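# A Short Proof for the Multivariate Generalized Variance Portmanteau Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short derivation is given of the asymptotic distribution of the log-determinant portmanteau statistic of Mahdi and McLeod (2012) for vector autoregressive moving average (VARMA) models. One deterministic inequality replaces their factorization of the determinant and the approximations that follow it. The limit law of the residual autocovariances, which they quote, is also proved, using only second moments. Their formula rests on two informal conventions, efficient estimation and a sufficiently large number of lags. Both are made exact here, and two examples show that the formula fails if either is dropped.

## 1 Introduction

Let $Z_1,\ldots,Z_n$ be observed from the stationary $k$-dimensional VARMA$(p,q)$ process
$$
\Phi(B)Z_t=\Theta(B)a_t, \tag{1}
$$
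where $BZ_t=Z_{t-1}$, $\Phi(z)=I-\sum_{i=1}^p\Phi_iz^i$ and $\Theta(z)=I-\sum_{i=1}^q\Theta_iz^i$. Both matrix polynomials are nonsingular for $|z|\le1$. The innovations $a_t$ are independent and identically distributed, with mean zero and nonsingular covariance matrix $\Gamma_0$. The parameter $\beta$ stacks $\operatorname{vec}\Phi_1,\ldots,\operatorname{vec}\Phi_p,\operatorname{vec}\Theta_1,\ldots,\operatorname{vec}\Theta_q$.

For a trial value $b$ of $\beta$, let $a_t(b)$ solve $\Theta_b(B)a_t(b)=\Phi_b(B)Z_t$ for $t\ge1$, with all values at times $t\le0$ set to zero. Other starting values are covered in Remark 3. An estimate $\hat\beta$ gives the residuals $\hat a_t=a_t(\hat\beta)$ and the matrices
$$
\hat\Gamma_\ell=n^{-1}\sum_{t=\ell+1}^n\hat a_t\hat a_{t-\ell}',\qquad
\hat R_\ell=\hat L'\hat\Gamma_\ell\hat L,\qquad \hat R_{-\ell}=\hat R_\ell',
$$
where $\hat L\hat L'=\hat\Gamma_0^{-1}$, so that $\hat R_0=I$. For a fixed number of lags $m$, the statistic of Mahdi and McLeod (2012) is
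$$
\mathfrak D_m=-n\log\det\hat{\mathfrak R}_m,\qquad
\hat{\mathfrak R}_m=(\hat R_{j-i})_{i,j=0}^m. \tag{2}
$$
Their Theorem 1 gives its limit as a weighted sum of independent $\chi^2_1$ variables, with weights determined by an idempotent matrix $Q$.

That theorem asks only that $\hat\beta-\beta=O_p(n^{-1/2})$. Read literally in this way it is false. However, their Section 1 also assumes that the estimator is efficient and that $m$ is large enough for the classical theory of residual autocorrelations to apply. The theorem is proved here with these assumptions made exact. The same proof gives the limit under maximum likelihood for every fixed $m$, and a representation of $\mathfrak D_m$ for every $n^{-1/2}$-consistent estimator.

Earlier work on the two parts of the argument is reviewed in Sections 1.1 and 1.2. Section 2 contains the proof and Section 3 the two counterexamples to the literal reading.

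### 1.1 Residual autocovariances

Box and Pierce (1970) showed that residual autocorrelations are approximately a projection of those of the innovations. They combined a linear expansion with the least squares equations, from which the terms beyond lag $m$ were dropped. This truncation is what produces an idempotent matrix. McLeod (1978) obtained the untruncated covariance matrix, and Hosking (1980) and Li and McLeod (1981) treated vector models. Mahdi and McLeod (2012) quote Hosking's result.

The effect of the truncation on the usual portmanteau statistics is well known; see Francq and Raïssi (2007), Katayama (2008) and Boubacar Maïnassara (2011). Gouriéroux and Jasiak (2023) obtain an exact projection by minimizing the portmanteau statistic itself. The projection argument used below comes from this literature, but none of these results is assumed.

### 1.2 Generalized variance tests

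Peña and Rodríguez (2002, 2006) introduced the univariate determinant tests and analysed them through partial autocorrelations. The proof of Mahdi and McLeod (2012) is a matrix version of this approach. The determinant is factored into $m$ determinants of Schur complements, each factor is expanded in its own eigenvalues, and the resulting traces, which contain inverse block Toeplitz matrices, are approximated in turn. Related determinants are studied by Robbins and Fisher (2015), Fisher and Robbins (2018) and Mahdi (2020).

The closest precedent for the method below is Fisher and Gallagher (2012). They derived a univariate weighted portmanteau statistic from the trace of the squared autocorrelation matrix. Approximating a log-determinant by such a trace is an old idea in tests for covariance matrices (Nagao, 1973). Applied to the whole of $\hat{\mathfrak R}_m$, it makes any factorization unnecessary.

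## 2 New Proof

Write $\|\cdot\|$ for the Frobenius norm, and put
$$
T_m=n\sum_{\ell=1}^m(m+1-\ell)\|\hat R_\ell\|^2 .
$$

**Lemma 1.** *If $\varepsilon=(2T_m/n)^{1/2}<1$, then*
$$
\frac{T_m}{1+\varepsilon}\le\mathfrak D_m\le\frac{T_m}{1-\varepsilon}. \tag{3}
$$

**Proof.** The symmetric matrix $\hat{\mathfrak R}_m-I$ has zero diagonal blocks and contains each of $\hat R_\ell$ and $\hat R_\ell'$ exactly $m+1-\ell$ times. Its eigenvalues therefore satisfy $\sum\mu_i=0$ and $\sum\mu_i^2=2T_m/n=\varepsilon^2$. Hence
$$
\mathfrak D_m=n\sum_i\{\mu_i-\log(1+\mu_i)\}=n\sum_i\mu_i^2\int_0^1\frac{x\,dx}{1+x\mu_i}.
$$
Each denominator lies between $1-\varepsilon$ and $1+\varepsilon$, which gives eqn. (3). ∎

Nothing more is needed about the determinant. The rest of the proof supplies the distribution theory that the original argument quotes.

### 2.1 Asymptotic distribution

Let $\Psi(z)=\Phi(z)^{-1}\Theta(z)=\sum\Psi_iz^i$ and $\Pi(z)=\Theta(z)^{-1}=\sum\Pi_iz^i$. Put
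$$
G_r=\sum_{i=0}^r\Gamma_0\Psi_i'\otimes\Pi_{r-i},\qquad H_r=\Gamma_0\otimes\Pi_r,
$$
with $G_r=H_r=0$ for $r<0$. With $V=\Gamma_0\otimes\Gamma_0$, define
$$
X_j=(G_{j-1},\ldots,G_{j-p},-H_{j-1},\ldots,-H_{j-q}),\qquad
J_h=\sum_{j=1}^hX_j'V^{-1}X_j .
$$
Let $X$ stack $X_1,\ldots,X_m$, and let $W=I_m\otimes V$ and $M=\operatorname{diag}(m,m-1,\ldots,1)\otimes I_{k^2}$. These are the matrices $X$, $W$ and $M$ of Mahdi and McLeod (2012), and $J_m=X'W^{-1}X$.

For $j\ge1$ put
$$
\delta=\sqrt n(\hat\beta-\beta),\qquad
\xi_j=n^{-1/2}\sum_{t=1}^na_{t-j}\otimes a_t,\qquad
u_j=\xi_j-X_j\delta .
$$
Let $\xi$, $u$ and $\hat\gamma$ stack $\xi_j$, $u_j$ and $\operatorname{vec}\hat\Gamma_j$ for $j=1,\ldots,m$. Finally, writing $\partial_r=\partial/\partial b_r$, let $g$ have components
$$
g_r=n^{-1/2}\sum_{t=1}^n\partial_ra_t(\hat\beta)'\,\hat\Gamma_0^{-1}\hat a_t .
$$
The conditional Gaussian likelihood equations are $g=0$.

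**Theorem 1.** *In model (1), every estimator with $\delta=O_p(1)$ satisfies*
$$
\mathfrak D_m=u'W^{-1}Mu+o_p(1). \tag{4}
$$
*Suppose also that one of the following holds.*

*(a) The likelihood equations hold in the sense that $g=o_p(1)$. In this case set $h=\infty$.*

*(b) Their truncation at lag $m$ holds, that is, $\sqrt n\,X'W^{-1}\hat\gamma=o_p(1)$. In this case set $h=m$.*

*If $J_h$ is nonsingular, then*
$$
\mathfrak D_m\ \xrightarrow{d}\ \sum_{i=1}^{k^2m}\lambda_i\chi^2_{1,i}, \tag{5}
$$
*where the $\chi^2_{1,i}$ are independent $\chi^2_1$ variables and the $\lambda_i$ are the eigenvalues of $(I-Q)M$, with $Q=XJ_h^{-1}X'W^{-1}$.*

In case (b), and in case (a) when $X_j=0$ for $j>m$,
$$
Q=X(X'W^{-1}X)^{-1}X'W^{-1}. \tag{6}
$$
This matrix is idempotent of rank $k^2(p+q)$, and eqn. (5) is then exactly the conclusion of Mahdi and McLeod (2012, Theorem 1).

Apart from the law of large numbers, the only limit theorem needed is that of Billingsley (1961), in vector form. If $y_t$ is a stationary, ergodic, square-integrable martingale difference sequence, then $n^{-1/2}\sum_{t=1}^ny_t$ converges in distribution to $N(0,Ey_1y_1')$.

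**Proof.** *Step 1: the residuals as a filter.* Put $e_t=a_t(\beta)$. On sequences that vanish for $t\le0$, filters multiply as power series, so
$$
a_t(b)=\sum_{j\ge0}F_j(b)e_{t-j},\qquad
\sum_{j\ge0}F_j(b)z^j=\Theta_b(z)^{-1}\Phi_b(z)\Psi(z). \tag{7}
$$
Here $F_0=I$, and $F_j(\beta)=0$ for $j\ge1$. Choose $\rho<1$ and a closed ball about $\beta$ on which $\Phi(z)$ and $\Theta_b(z)$ are nonsingular for $|z|\le1/\rho$. By Cauchy's estimate, $F_j(b)$ and $\partial_rF_j(b)$ are $O(\rho^j)$ uniformly on the ball. The ball contains $\hat\beta$ with probability tending to one, so this may be assumed.

The differential at $\beta$ of the power series in eqn. (7) is
$$
-\sum_{i=1}^pz^i\,\Pi(z)\,d\Phi_i\,\Psi(z)+\sum_{i=1}^qz^i\,\Pi(z)\,d\Theta_i .
$$
Take the coefficient of $z^j$, multiply on the right by $\Gamma_0$, and use $\operatorname{vec}(PYR)=(R'\otimes P)\operatorname{vec}Y$. This gives
$$
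\frac{\partial\operatorname{vec}\{F_j(b)\Gamma_0\}}{\partial b'}\Big|_{b=\beta}=-X_j . \tag{8}
$$
In particular $X_j=O(\rho^j)$.

*Step 2: one expansion for $\hat\gamma$ and $g$.* By independence, the vectors $a_{t-j}\otimes a_t$, indexed by $t$ and $j\ge1$, are uncorrelated with mean zero and covariance $V$. The same is therefore true of the $\xi_j$.

Let $S_{ij}=n^{-1}\sum_{t=1}^ne_{t-i}e_{t-j}'$ for $i,j\ge0$. For $t\ge1$, the difference $a_t-e_t$ is the part of $\Pi(B)\Phi(B)Z_t$ that involves $Z_0,Z_{-1},\ldots$, so its $L^2$ norm is $O(\rho^t)$. By the Cauchy–Schwarz inequality, replacing $e_t$ by $a_t$ for $t\ge1$ changes $S_{ij}$ by $O(1/n)$ in $L^1$, uniformly in $i$ and $j$. The law of large numbers for $i=j$, and uncorrelatedness for $i\ne j$, now give, for fixed indices,
$$
S_{ij}=1_{\{i=j\}}\Gamma_0+o_p(1),\qquad
\sqrt n\operatorname{vec}S_{0j}=\xi_j+o_p(1)\quad(j\ge1). \tag{9}
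$$
The same comparison shows that both left sides are bounded in $L^1$, uniformly in $n$, $i$ and $j$.

Put $C_j=n^{-1/2}\sum_{t=1}^n\hat a_te_{t-j}'$. Substituting eqn. (7) gives, for $j,\ell\ge1$, the exact identities
$$
\begin{aligned}
C_j&=\sqrt n\,S_{0j}+\sum_{i\ge1}\sqrt n\,F_i(\hat\beta)S_{ij}, &
\hat\Gamma_0&=\sum_{i,j\ge0}F_i(\hat\beta)S_{ij}F_j(\hat\beta)',\\
\sqrt n\,\hat\Gamma_\ell&=\sum_{j\ge\ell}C_jF_{j-\ell}(\hat\beta)', &
g_r&=\sum_{j\ge1}\operatorname{tr}\{\partial_rF_j(\hat\beta)'\,\hat\Gamma_0^{-1}C_j\}.
\end{aligned}
$$
By the mean value inequality, $\|\sqrt n\,F_i(\hat\beta)\|\le O(\rho^i)\|\delta\|$ for $i\ge1$. So in each of these series, and in $\sum X_j'V^{-1}u_j$, the terms with a summation index above $K$ total at most $1+\|\delta\|$ times a variable of mean $O(\rho^K)$, uniformly in $n$. By Markov's inequality, $o_p(1)$ errors may therefore be discarded term by term.

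By eqns. (8, 9), the first identity gives $\operatorname{vec}C_j=u_j+o_p(1)$. The other three then give
$$
\hat\Gamma_0=\Gamma_0+o_p(1),\qquad
\sqrt n\,\hat\gamma=u+o_p(1),\qquad
g=-\sum_{j\ge1}X_j'V^{-1}u_j+o_p(1). \tag{10}
$$
The last relation uses eqn. (8) and $\operatorname{tr}(Y'\Gamma_0^{-1}C)=\operatorname{vec}(Y\Gamma_0)'V^{-1}\operatorname{vec}C$.

Since $\|\hat R_\ell\|^2=(\operatorname{vec}\hat\Gamma_\ell)'(\hat\Gamma_0\otimes\hat\Gamma_0)^{-1}\operatorname{vec}\hat\Gamma_\ell$ and $u=O_p(1)$, it follows that $T_m=u'W^{-1}Mu+o_p(1)=O_p(1)$. Lemma 1 now proves eqn. (4).

*Step 3: projection.* By eqn. (10), conditions (a) and (b) both say that $\sum_{j\le h}X_j'V^{-1}u_j=o_p(1)$. Equivalently,
$$
\delta=J_h^{-1}s+o_p(1),\qquad s=\sum_{j=1}^hX_j'V^{-1}\xi_j . \tag{11}
$$
The pair $(\xi,s)$ has the form $n^{-1/2}\sum_ty_t$, where $y_t$ is a fixed, absolutely summable combination of the $a_{t-j}\otimes a_t$, $j\ge1$. These $y_t$ are square-integrable martingale differences, and they are stationary and ergodic because the $a_t$ are independent and identically distributed. So $(\xi,s)$ is asymptotically normal, with
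$$
\operatorname{Var}\xi=W,\qquad\operatorname{Cov}(\xi,s)=X,\qquad\operatorname{Var}s=J_h .
$$
Hence $u=\xi-XJ_h^{-1}s+o_p(1)$ converges in distribution to $N(0,\Sigma)$, where
$$
\Sigma=W-XJ_h^{-1}X'=(I-Q)W .
$$
By eqn. (4), the limit of $\mathfrak D_m$ is $\zeta'\Sigma^{1/2}W^{-1}M\Sigma^{1/2}\zeta$, with $\zeta$ standard normal. The matrix of this form is symmetric and has the same eigenvalues as $\Sigma W^{-1}M=(I-Q)M$. Diagonalizing it proves eqn. (5). ∎

**Remark 1.** Condition (a) is equivalent to eqn. (11) with $h=\infty$. It therefore covers every estimator that differs from the conditional Gaussian maximum likelihood estimator by $o_p(n^{-1/2})$, whether or not the innovations are normal.

**Remark 2.** Any $n^{-1/2}$-consistent estimator $\bar\beta$ can be made to satisfy (b) in one step. Set $\hat\beta=\bar\beta+\bar J_m^{-1}\bar X'\bar W^{-1}\bar\gamma$, where the barred quantities are computed from $\bar\beta$ and its residuals. Applying eqn. (10) to $\bar\beta$ gives eqn. (11) with $h=m$.

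**Remark 3.** Starting values that are $O_p(1)$, rather than zero, change $\hat a_t$ by at most $O_p(1)\rho^t$, uniformly in $t$. The supremum of $\|a_t(b)\|$ over the ball has bounded mean, so each $\hat\Gamma_\ell$ changes by $O_p(1/n)$. Eqns. (4, 5) are unaffected.

### 2.2 Approximation

Under maximum likelihood, the idempotent matrix in eqn. (6) is in general an approximation, and its error can be bounded on both sides. Suppose that $J_m$ is nonsingular. Let $\lambda_i$ and $\lambda_i^*$ be the weights for $h=m$ and $h=\infty$, each in decreasing order, and put
$$
\eta_m=\operatorname{tr}\{J_\infty^{-1}(J_\infty-J_m)\}=O(\rho^{2m}).
$$
Then
$$
\lambda_i^*\ge\lambda_i\ \text{ for all }i,\qquad
\eta_m\le\sum_i(\lambda_i^*-\lambda_i)\le m\eta_m. \tag{12}
$$

To prove this, put $\Omega=W^{-1}M$ and $\Delta=J_m^{-1}-J_\infty^{-1}\succeq0$. The weights are the eigenvalues of $\Omega^{1/2}\Sigma\Omega^{1/2}$. Passing from $h=m$ to $h=\infty$ adds the nonnegative definite matrix $\Omega^{1/2}X\Delta X'\Omega^{1/2}$. So no ordered eigenvalue decreases, and their sum increases by $\operatorname{tr}(\Delta X'\Omega X)$. Eqn. (12) follows because $J_m\preceq X'\Omega X\preceq mJ_m$ and $\operatorname{tr}(\Delta J_m)=\eta_m$.

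If the two limits are built from the same $\chi_1^2$ variables, their mean absolute difference is thus $O(m\rho^{2m})$. This is the precise sense in which the published formula holds for maximum likelihood when $m$ is large. The two laws are equal if and only if $\eta_m=0$, that is, $X_j=0$ for all $j>m$.

## 3 Illustrative Examples

Both examples use the scalar model $Z_t=\phi Z_{t-1}+a_t$ with $\Gamma_0=1$. Here $X_j=\phi^{j-1}$, $J_\infty=1/(1-\phi^2)$ and $\eta_m=\phi^{2m}$. The least squares estimator $\hat\phi$ satisfies (a).

### 3.1 A fixed number of lags

By eqn. (12), when $\phi\ne0$ there is no fixed $m$ for which eqn. (6) gives the exact limit under least squares. For $\phi=1/2$ and $m=2$, eqn. (6) gives the weights $6/5$ and $0$. The true weights are $(21\pm\sqrt{313})/32$, or about $1.209$ and $0.103$.

### 3.2 An inefficient estimator

Take $\phi=0$, so that $X_1=1$, $X_j=0$ for $j>1$, and the truncation is exact. For a constant $c\ne0$, the estimator $\hat\phi+cn^{-1/2}$ is $n^{-1/2}$-consistent, with $\delta=\xi_1+c+o_p(1)$. By eqn. (4),
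$$
\mathfrak D_m\ \xrightarrow{d}\ mc^2+\sum_{\ell=2}^m(m+1-\ell)\chi^2_{1,\ell}.
$$
This is the published limit shifted by $mc^2$, so the rate of convergence of the estimator does not determine the limit.

## 4 Concluding Remarks

If the asymptotic normality of $\hat\gamma$ is taken as known, as in the original proof, the theorem reduces to Lemma 1 and the diagonalization of a quadratic form. The lemma needs no Schur complements or inverse Toeplitz matrices, and its error bound is explicit and has the same form for all $k$ and $m$.

The normality itself follows from one expansion of the cross-products $C_j$, which handles the residual autocovariances and the likelihood equations together. It requires no second derivatives of the likelihood, no separate limit theorem for $\hat\beta$ and no fourth moments.

## References

Billingsley, P. (1961). The Lindeberg–Lévy theorem for martingales. *Proceedings of the American Mathematical Society* 12, 788–792.

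Boubacar Maïnassara, Y. (2011). Multivariate portmanteau test for structural VARMA models with uncorrelated but non-independent error terms. *Journal of Statistical Planning and Inference* 141, 2961–2975.

Box, G. E. P. and Pierce, D. A. (1970). Distribution of residual autocorrelations in autoregressive-integrated moving average time series models. *Journal of the American Statistical Association* 65, 1509–1526.

Fisher, T. J. and Gallagher, C. M. (2012). New weighted portmanteau statistics for time series goodness of fit testing. *Journal of the American Statistical Association* 107, 777–787.

Fisher, T. J. and Robbins, M. W. (2018). An improved measure for lack of fit in time series models. *Statistica Sinica* 28, 1285–1305.

Francq, C. and Raïssi, H. (2007). Multivariate portmanteau test for autoregressive models with uncorrelated but nonindependent errors. *Journal of Time Series Analysis* 28, 454–470.

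Gouriéroux, C. and Jasiak, J. (2023). Generalized covariance estimator. *Journal of Business & Economic Statistics* 41, 1315–1327. arXiv:2107.06979.

Hosking, J. R. M. (1980). The multivariate portmanteau statistic. *Journal of the American Statistical Association* 75, 602–608.

Katayama, N. (2008). An improvement of the portmanteau statistic. *Journal of Time Series Analysis* 29, 359–370.

Li, W. K. and McLeod, A. I. (1981). Distribution of the residual autocorrelations in multivariate ARMA time series models. *Journal of the Royal Statistical Society, Series B* 43, 231–239.

Mahdi, E. (2020). A powerful portmanteau test for detecting nonlinearity in time series. arXiv:2005.00971.

Mahdi, E. and McLeod, A. I. (2012). Improved multivariate portmanteau test. *Journal of Time Series Analysis* 33, 211–222. Cited here in the 2016 version, arXiv:1611.00442.

McLeod, A. I. (1978). On the distribution of residual autocorrelations in Box–Jenkins models. *Journal of the Royal Statistical Society, Series B* 40, 296–302.

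Nagao, H. (1973). On some test criteria for covariance matrix. *Annals of Statistics* 1, 700–709.

Peña, D. and Rodríguez, J. (2002). A powerful portmanteau test of lack of fit for time series. *Journal of the American Statistical Association* 97, 601–610.

Peña, D. and Rodríguez, J. (2006). The log of the determinant of the autocorrelation matrix for testing goodness of fit in time series. *Journal of Statistical Planning and Inference* 136, 2706–2718.

Robbins, M. W. and Fisher, T. J. (2015). Cross-correlation matrices for tests of independence and causality between two multivariate time series. *Journal of Business & Economic Statistics* 33, 459–473.
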